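# A short convergence proof of inverse power iteration for the symmetric eigenvalue complementarity problem

Claude

*Autonomous unpublished manuscript*

**Summary**

A short proof is given of the global convergence theorem of Abdi and Shakeri for the inverse complementarity power iteration method (ICPIM). The matrix is symmetric negative definite, and the cone is any nonzero closed convex cone in $R^n$. The theorem says that the Rayleigh quotient increases along the iterates, that a merit function tends to zero, and that every accumulation point solves the eigenvalue complementarity problem. We evaluate the merit function in closed form, so that the proof reduces to projection onto a cone and two uses of the Cauchy–Schwarz inequality. No Karush–Kuhn–Tucker system or Slater condition is needed. The companion theorem for the direct power iteration, with a symmetric positive definite matrix, is proved in the same pattern.

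**KEYWORDS**

Cauchy–Schwarz inequality, eigenvalue complementarity problem, inverse power iteration method, merit function, projection onto a cone

## 1 | INTRODUCTION

Eigenvalue problems with one-sided constraints arise in the analysis of equilibrium processes¹ and of instability under frictional contact.² Let $A$ be a real $n\times n$ matrix and $K\subseteq R^n$ a closed convex cone, with dual cone $K^*=\{w:\langle w,y\rangle\ge0\ \ \forall y\in K\}$. The eigenvalue complementarity problem (EiCP) asks for $\lambda\in R$ and $x\neq0$ with

$$x\in K,\qquad \lambda x-Ax\in K^*,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

In the work of Queiroz et al.,³ the symmetric EiCP was related to stationary points of the Rayleigh quotient. The complementarity power iteration method (CPIM) was studied in the work of Pinto da Costa and Seeger.⁴ Its inverse counterpart, the ICPIM, was introduced in the work of Abdi and Shakeri,⁵ where both methods were shown to converge globally for symmetric matrices of the appropriate definiteness.

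The main result of that paper, its Theorem 2, concerns the ICPIM. The merit function there is defined through a quadratic program, and the proof uses the Karush–Kuhn–Tucker (KKT) system of this program under a Slater condition. Two lemmas connect the KKT system with the iteration and with the zeros of the merit function. Accumulation points are then treated by bounding the maximizers of the program, extracting a further subsequence, and passing to the limit in the KKT system.

Inverse iteration has also been analyzed for homogeneous nonlinear eigenproblems, in the works of Hein and Bühler,⁶ Hynd and Lindgren,⁷ and Ercole.⁸ The closest to our argument is Lemma 3.2 of Hynd and Lindgren, whose setting allows cone constraints. It obtains the monotonicity of the Rayleigh quotient from Hölder forms of the two Cauchy–Schwarz inequalities used below. For linear problems, this device goes back to the classical Schwarz quotients.⁹ In the work of Laubmann et al.,¹⁰ eigenvectors are characterized by a vanishing gap between a primal and a dual Rayleigh quotient, and inverse iteration is analyzed for absolutely homogeneous functionals.

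In the present paper, we observe that the merit function of Abdi and Shakeri is exactly the gap left by one of those two inequalities. For symmetric negative definite $A$, it equals

$$\|x\|_B^2-\|v(x)\|_B^{-2},\qquad B=-A,$$

where $v(x)$ is the unnormalized next iterate, which is a projection onto $K$ in the norm of $B$. The formula shows at once that the merit function is nonnegative and continuous, and that it vanishes only at solutions. It replaces the KKT system, both lemmas, and the limiting argument. The final telescoping step is that of the original proof.

Section 2 recalls the projection theorem, with its proof. Section 3 treats the CPIM for completeness. Section 4, which does not depend on Section 3, proves the main theorem.

## 2 | PRELIMINARIES

Throughout, $K\ne\{0\}$ is a closed convex cone in $R^n$, which need not be pointed or have interior points. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without a subscript are Euclidean. We put

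$$F(x)=x^TAx,\qquad C=\{x\in K:\|x\|=1\}. \tag{2}$$

A vector $x\ne 0$ is called a solution to the EiCP if (1) holds for some $\lambda$.

**Lemma 1** (Projection onto a cone; see the work of Moreau¹¹). *Let $(\cdot,\cdot)$ be any inner product on $R^n$. For each $z\in R^n$, there is exactly one vector $p$, called the projection of $z$ onto $K$, such that*

$$p\in K,\qquad (p,y)\ge(z,y)\quad\forall y\in K,\qquad (p,p)=(z,p). \tag{3}$$

*It depends continuously on $z$.*

*Proof.* Let $|\cdot|$ be the associated norm and $p$ a point of $K$ nearest to $z$. Over $t\ge0$, the function $|p+ty-z|^2$ is least at $t=0$ for each $y\in K$, and $|tp-z|^2$ is least at $t=1$. Differentiation gives (3).

If $(z,p)$ and $(z',p')$ are two pairs satisfying (3), then $(p-z,p-p')\le0$ and $(p'-z',p'-p)\le0$. Adding these gives $|p-p'|^2\le(z-z',p-p')$, so $|p-p'|\le|z-z'|$. This proves uniqueness and continuity. □

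The Euclidean projection is denoted by $P_K$.

## 3 | POWER ITERATION METHOD

In this section, $A$ is symmetric positive definite. The argument is close to known ones,⁵˒¹²˒¹³ and no novelty is claimed for it.

### 3.1 | CPIM algorithm

**Algorithm 1** (CPIM⁴). Start from $x_0\in C$. Given $x_i$, set $p_i=P_K(Ax_i)$ and $x_{i+1}=p_i/\|p_i\|$.

### 3.2 | Global convergence of the CPIM algorithm

The merit function for this method is

$$g(x)=\max_{y\in C}\langle Ax,y-x\rangle,\qquad x\in C. \tag{4}$$

**Lemma 2.** *Let $A$ be symmetric positive definite, $x\in C$, and $p=P_K(Ax)$. Then $p\neq0$, the maximum in (4) is attained at $p/\|p\|$, and*

$$g(x)=\|p\|-F(x). \tag{5}$$

*The function $g$ is continuous and nonnegative on $C$. If $g(x)=0$, then $p=\|p\|x$ and $x$ is a solution to the EiCP.*

*Proof.* For $y\in C$, (3) and the Cauchy–Schwarz inequality give

$$\langle Ax,y\rangle\le\langle p,y\rangle\le\|p\|. \tag{6}$$

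Taking $y=x$ yields $0<F(x)\le\|p\|$. By (3), equality holds throughout (6) at $y=p/\|p\|$. This proves (5) and nonnegativity, and continuity follows from Lemma 1. If $g(x)=0$, equality holds throughout (6) at $y=x$, so $p=\|p\|x$. Then (3) gives (1) with $\lambda=\|p\|$. □

**Theorem 1.** *Let $A$ be symmetric positive definite. Algorithm 1 is well defined, and*

$$F(x_{i+1})-F(x_i)\ge 2g(x_i)\ge0\qquad\text{for all } i. \tag{7}$$

*If $g(x_i)=0$, then $x_{i+1}=x_i$ is a solution to the EiCP. In all cases, $g(x_i)\to0$ and each accumulation point of $\{x_i\}$ is a solution to the EiCP.*

*Proof.* Lemma 2 shows that the algorithm is well defined and settles the case $g(x_i)=0$. It also gives

$$F(x_{i+1})-F(x_i)=2\langle Ax_i,x_{i+1}-x_i\rangle+F(x_{i+1}-x_i)\ge2g(x_i).$$

As $F$ is bounded on $C$, summation shows that $g(x_i)\to0$. An accumulation point lies in $C$ and, by continuity, is a zero of $g$. It is therefore a solution. □

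## 4 | INVERSE POWER ITERATION METHOD

In this section, $A$ is symmetric negative definite. We write

$$B=-A,\qquad \langle y,z\rangle_B=y^TBz,\qquad \|y\|_B^2=\langle y,y\rangle_B=-F(y).$$

### 4.1 | ICPIM algorithm

For $x\in C$, consider the linear complementarity problem

$$v\in K,\qquad -x-Av\in K^*,\qquad \langle v,-x-Av\rangle=0. \tag{8}$$

In the notation above, it reads

$$v\in K,\qquad \langle v,y\rangle_B\ge\langle x,y\rangle\quad\forall y\in K,\qquad \|v\|_B^2=\langle x,v\rangle. \tag{9}$$

This is (3) for the inner product $\langle\cdot,\cdot\rangle_B$ and the point $z=B^{-1}x$. By Lemma 1, problem (8) has a unique solution $v(x)$, which is continuous in $x$.

**Algorithm 2** (ICPIM⁵). Start from $x_0\in C$. Given $x_i$, set $v_i=v(x_i)$ and $x_{i+1}=v_i/\|v_i\|$.

### 4.2 | Global convergence of ICPIM

For $x\in C$, the merit function of Abdi and Shakeri⁵ is

$$f(x)=\max_{y\in T(x)}F(y)-F(x),\qquad T(x)=\{y\in K:\langle x,y\rangle=1\}. \tag{10}$$

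They write the constraint as $x^Tx-1+2x^T(y-x)=0$, which is the same because $\|x\|=1$. Note that $x\in T(x)$.

**Lemma 3.** *Let $A$ be symmetric negative definite, $x\in C$, and $v=v(x)$. Then $v\neq0$, the maximum in (10) is attained, and*

$$f(x)=\|x\|_B^2-\|v\|_B^{-2}. \tag{11}$$

*The function $f$ is continuous and nonnegative on $C$. If $f(x)=0$, then $v$ is a positive multiple of $x$, and $x$ is a solution to the EiCP.*

*Proof.* For $y\in T(x)$, (9) and the Cauchy–Schwarz inequality give

$$1=\langle x,y\rangle\le\langle v,y\rangle_B\le\|v\|_B\,\|y\|_B. \tag{12}$$

Taking $y=x$ shows that $v\ne0$. Hence $F(y)\le-\|v\|_B^{-2}$ on $T(x)$. Equality holds at $y=v/\|v\|_B^2$, which lies in $T(x)$ by (9). This proves (11). Nonnegativity follows from $x\in T(x)$, and continuity follows from that of $v(\cdot)$.

If $f(x)=0$, equality holds throughout (12) at $y=x$, so $v=tx$ with $t>0$. Substituting this in (8) and rescaling gives (1) with $\lambda=-1/t$. □

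We can now prove the main theorem. It is Theorem 2 of Abdi and Shakeri⁵ without the Slater hypothesis.

**Theorem 2.** *Let $A$ be symmetric negative definite and $K\neq\{0\}$ a closed convex cone. Algorithm 2 is well defined for every $x_0\in C$, and $\{F(x_i)\}$ is monotonically increasing, with*

$$F(x_{i+1})-F(x_i)\ge f(x_i)\ge0\qquad\text{for all } i. \tag{13}$$

*If $f(x_i)=0$, then $x_{i+1}=x_i$, so the algorithm stops, and $x_i$ is a solution to the EiCP. In all cases, $f(x_i)\to0$ and each accumulation point of $\{x_i\}$ is a solution to the EiCP.*

*Proof.* By Lemma 3, $x_i\in C$ implies $v_i\ne0$ and hence $x_{i+1}\in C$, so the algorithm is well defined. The same lemma settles the case $f(x_i)=0$.

By (9) and the Euclidean Cauchy–Schwarz inequality, $\|v_i\|_B^2=\langle x_i,v_i\rangle\le\|v_i\|$. Thus

$$\|x_{i+1}\|_B=\frac{\|v_i\|_B}{\|v_i\|}\le\frac1{\|v_i\|_B},$$

and (13) follows from (11). Since $F\le0$, summing (13) gives $\sum_i f(x_i)\le-F(x_0)$, so $f(x_i)\to0$. An accumulation point lies in the closed set $C$ and, by continuity, is a zero of $f$. By Lemma 3, it is a solution to the EiCP. □

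*Remark* 1. Conversely, every solution $x\in C$ is a zero of $f$. Its eigenvalue is $\lambda=F(x)<0$, and $v=-x/\lambda$ solves (8), so (11) gives $f(x)=-\lambda+\lambda=0$. The characterization of solutions as the zeros of $f$, which is part of Lemma 5 of Abdi and Shakeri,⁵ is thus recovered as well.

## 5 | CONCLUSION

For a symmetric negative definite matrix and a nonzero closed convex cone, one step of the ICPIM is a normalized projection in the inner product of $-A$. The Cauchy–Schwarz inequality in that inner product evaluates the merit function and shows that its zeros are solutions. The Euclidean Cauchy–Schwarz inequality shows that each step raises the Rayleigh quotient by at least the value of the merit function. These two facts give every assertion of the convergence theorem of Abdi and Shakeri. As in that theorem, the conclusion concerns accumulation points, and convergence of the whole sequence of iterates is not asserted.
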